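# Dwell-Time Distributions of Stepwise Signals Without Segmentation

Claude

*Autonomous unpublished manuscript*

This article asks when the distribution of the segment lengths, or dwell times, of a stepwise signal can be recovered from $n$ independent noisy observations with no model for the switching mechanism. Consider two-level signals with at least $n/L$ segments, where $2\log^2 n\le L\le n^{1/6}$, and any two known noise laws. We prove that uniformly consistent estimation is possible if and only if $I(\log^2 n/L)\log^3 n/L\to\infty$, where $I(p)$ is a Fisher information for the weight in a mixture of the two laws. For normal noise this gives an explicit phase boundary. For fixed laws with finite chi-square divergence $\chi$, the minimax total variation error has order $\min\{1,L/(\chi\log^3 n)\}$. The same rate in $n$ and $L$ holds with any number of unknown levels and a known minimal jump, for normal data of known variance and for Poisson data with bounded means. For two fixed laws with both chi-square divergences finite, exponentially decaying dwell times give a polynomial rate that is always slower than $n^{-1/2}$.

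KEY WORDS: Change-points; Dynamic disorder; Marginal likelihood; Minimax rate; Missed events; Single-molecule experiment.

## 1. INTRODUCTION

In a single-molecule experiment, the times at which the signal jumps are seldom of interest in themselves. The chemistry lies in how long the molecule stays in a state. The histogram of these dwell times gives the reaction rates, and its shape helps to decide between a simple Markov scheme and one whose rates fluctuate, a phenomenon called dynamic disorder (Lu, Xun, and Xie 1998; English et al. 2006). Because the histogram is used to choose a mechanism, it should be obtained without assuming one. This need motivated the maximum marginal likelihood method of Du, Kao, and Kou (2016), who segment the trace and then read off the lengths.

The statistical theory of stepwise signals has concentrated on the segmentation step (Yao 1988; Boysen et al. 2009; Frick, Munk, and Sieling 2014). Change-points can be reliably recovered when the neighboring segments are long enough relative to the noise, and the required lengths are well understood (Verzelen et al. 2023). Chan (2023) obtained the best probability of exact localization when change-points have frequency $o(1/\log n)$. Recording a molecule for longer, however, adds segments without lengthening them. A fixed fraction of them remain too short to detect, and each missed segment also merges its two neighbors.

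In the ion channel literature this is the missed events problem. The classical corrections assume a Markov scheme (Roux and Sauvé 1985; Colquhoun, Hawkes, and Srodzinski 1996; Qin, Auerbach, and Sachs 1996), while model-free methods go through a segmentation (Pein, Eltzner, and Munk 2021). To our knowledge, it has not been determined when the dwell-time distribution itself can be learned without a mechanism, or how accurately. We obtain the following answers for independent observations.

1. For two levels with known noise laws, which may change with $n$, we give a necessary and sufficient condition for consistency over signals with at least $n/L$ segments, $2\log^2n\le L\le n^{1/6}$. No minimum segment length is assumed.
2. For fixed noise with finite chi-square divergence, we find the minimax error up to absolute constants. The distribution is learnable exactly when $L=o(\log^3n)$, so the obstacle turns out to be the *long* segments. This extends to unknown levels with a known minimal jump, for normal data of known variance and Poisson data with bounded means.
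3. For two fixed laws with finite chi-square divergences, we bound the rates under light-tailed dwell times from both sides, and show that no exponential tail restores the parametric rate.
4. For normal data of known variance and for Poisson data, we exhibit a signal whose segment counts the marginal likelihood segmentation, with no minimum length imposed, misses by order $n$ under every nondegenerate prior.

The closest earlier results come from outside change-point analysis. Frequencies of short patterns in an arbitrary sequence can be estimated by inverting the noise (Weissman et al. 2005). In *population recovery*, one sees independent binary strings of length $k$ corrupted by bit flips. Polyanskiy, Suresh, and Wu (2017) and De, O'Donnell, and Servedio (2017) showed that, for $\epsilon$ not exponentially small in $k$, estimating the probability of a given string within $\epsilon$ takes $\exp\{\Theta(k^{1/3}\log^{2/3}(1/\epsilon))\}$ strings. The cube in our rate is the same phenomenon. Here, however, there is one unaligned sequence, the noise is general or the levels are unknown, and the error is summed over all lengths.

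Several of our tools are borrowed. Polynomial approximation and moment matching go back to Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011). Chebyshev polynomials in an exponential variable were used by Carpentier et al. (2021). Our polynomial also uses the product construction of Ingham (1934) and the placement of zeros at the first integers of Kahn, Linial, and Samorodnitsky (1996).

Section 2 sets out the models and the estimator. Section 3 states the main results, and Section 4 treats the marginal likelihood segmentation. Section 5 concludes. All proofs are in Section 6.

## 2. COUNTING SEGMENTS WITHOUT LOCATING THEM

### 2.1 Basic Notation

We observe independent $x_i\sim P_{\theta_i}$, $1\le i\le n$, where $\theta=(\theta_1,\dots,\theta_n)$ is an unknown deterministic signal. Its change-points $\tau_0<\dots<\tau_m$ are the indices $t$ with $\theta_t\ne\theta_{t+1}$. The dwell times are $\ell_j=\tau_j-\tau_{j-1}$, $1\le j\le m$. The two censored end segments are not counted. Put
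$$N_k=\#\{j:\ell_j=k\},\qquad N=(N_k)_{k\ge1},\qquad F=N/m .$$
For $L\ge3$, the minimax error is
$$\mathcal E_n(L)=\inf_{\hat F}\ \sup_{\theta:\ m\ge n/L}E\|\hat F-F\|_1 .\tag{2.1}$$
Thus $L$ bounds the mean dwell time. We study two models.

**Model I (two levels).** Here $\theta_i\in\{0,1\}$, and $P_0\ne P_1$ are known laws on any sample space, with densities $f_0,f_1$. For $a\in\{0,1\}$ and $0<p\le1/2$, define
$$I_a(p)=\int\frac{(f_1-f_0)^2}{(1-p)f_a+pf_{1-a}},\qquad I(p)=\min\{I_0(p),I_1(p)\}.\tag{2.2}$$
Inspection of the integrand shows that $pI_a(p)$ is nondecreasing and at most 2. It also shows that $(1-p)I_a(p)$ increases to $\chi^2(P_{1-a}\|P_a)$ as $p\downarrow0$. We set $\chi=\min_a\chi^2(P_{1-a}\|P_a)=I(0+)$.

**Model II (unknown levels).** Either $x_i\sim N(\theta_i,v)$ with $\theta_i\in\mathbb R$, or $x_i\sim\mathrm{Poisson}(\theta_i)$ with $\theta_i\in(0,v]$. Every jump has size at least $\delta$, and there may be any number of levels. The constants $\delta,v$ are known, with $\delta^2\le v$ and, for Poisson data, $3\delta\le v$. We set $\chi=\delta^4/v^2$.

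The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.2 The Window Estimator

For each window we estimate, without bias, a smooth substitute for the indicator that the window is a segment. These estimates are very noisy individually, but their sum is accurate.

**Step 1.** In Model I, choose $p\in(0,1/2]$ and put $\kappa=I(p)$, $z_0=p\kappa/2$. In Model II, put $\kappa=\chi$, $z_0=\delta^2/(16v)$. For a small absolute constant $c_0\le1/2$, let
$$R=\lceil c_0\log n\rceil,\quad K=\kappa R^3,\quad k_0=\frac{36\kappa R}{z_0^2},\quad s_k=\sqrt{\frac{K}{k\vee k_0}},\quad h_k=\frac{s_k}{R^2}.$$
We require $k_0\le K$ and consider lengths $k\le K$.

**Step 2.** Let $g_M$ be the polynomial of degree $M$ with $g_M(\cos^2\phi)=\{\cos\phi\,\sin M\phi/(M\sin\phi)\}^2$. Let $D$ be the largest odd integer not exceeding $1\vee(s_k/e^2)$ in Model I, and let $D=1$ in Model II. Define
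$$Q=\prod_{r=1}^Rg_{\lceil R/r^2\rceil},\qquad B_k(t)=Q(t)\,g_{\lceil R/D\rceil}(t)^D\prod_{r=1}^D\frac{t-e^{-rh_k}}{1-e^{-rh_k}}=\sum_rB_{kr}t^r .$$

**Step 3.** Give each window $(i,i+k]$, $1\le i<i+k<n$, an endpoint weight $W_{ik}$ and a roughness $\lambda_{ik}$. In Model I,
$$W_{ik}=\mathbf 1\{\theta_i\ne\theta_{i+1}=\theta_{i+k}\ne\theta_{i+k+1}\},\qquad\lambda_{ik}=\#\{t\in(i,i+k]:\theta_t\ne\theta_{i+1}\}.$$
In Model II, with $u_t=(\theta_{t+1}-\theta_t)^2/\delta^2$,
$$W_{ik}=\{1-Q(e^{-h_1u_i})\}\{1-Q(e^{-h_1u_{i+k}})\},\qquad\lambda_{ik}=\sum_{i<t<i+k}u_t .$$

**Step 4.** Form an unbiased estimate $T_{ik}(z)$ of $W_{ik}e^{-z\lambda_{ik}}$. In Model I, let
$$\psi_a=p+\frac{f_{1-a}-f_a}{I_a(p)\{(1-p)f_a+pf_{1-a}\}},$$
$$T_{ik}(z)=\sum_{a=0}^1\psi_a(x_i)\psi_a(x_{i+k+1})\prod_{t\in\{i+1,i+k\}}\{1-\psi_a(x_t)\}\prod_{i+1<t<i+k}\{1-(1-e^{-z})\psi_a(x_t)\}.$$
For $k=1$ the first product has one factor.

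In Model II, expand $W_{ik}e^{-z\lambda_{ik}}$ as a linear combination of terms $\exp(-\sum_{t=i}^{i+k}z_tu_t)$. Write each term as $\exp(-\theta^\top\Sigma\theta/2)$, where $\Sigma$ is symmetric and acts on coordinates $i,\dots,i+k+1$. Replace it by
$$G_\Sigma=E_{\xi\sim N(0,\Sigma)}\prod_{t=i}^{i+k+1}\varphi(x_t,\xi_t),$$
where $\varphi(x,\xi)=e^{\mathrm i\xi x+v\xi^2/2}$ for normal data and $\varphi(x,\xi)=(1+\mathrm i\xi)^x$ for Poisson data.

**Step 5.** Put $\tilde N_k=\sum_i\sum_rB_{kr}T_{ik}(rh_k)$ for $k\le K$, and $\tilde N_k=0$ for $k>K$. The estimators are
$$\hat N_k=\max(\tilde N_k,0),\qquad\hat F=\hat N/\|\hat N\|_1 .$$
If $\hat N=0$, take any distribution for $\hat F$.

## 3. ASYMPTOTIC STUDY OF THE DWELL-TIME DISTRIBUTION

We begin with a heuristic account of the scale $\log^3n$. Call a segment of length one a flicker. At significance level $1/n$, a window of length $k$ can conceal about $U=(k\log n/\chi)^{1/2}$ flickers. Averaging over windows reveals about $\log n$ moments of the concealed number. A polynomial of degree $R$ can separate $0$ from $1,\dots,U$ when $U\ll R^2$, and essentially only then. Windows with no flicker can therefore be counted when $U\ll\log^2n$, that is, when $k\ll\chi\log^3n$.

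Two lemmas make the two directions of this argument precise. The first holds for each individual signal.

**Lemma 3.1.** Suppose that $k_0\le K\le n^{1/6}\log n$ and that $n$ exceeds an absolute constant.

(a) In both models,
$$E\|\hat N-N\|_1\le C\sum_{j=1}^m\exp\Big\{-c\Big(\frac K{\ell_j\vee k_0}\Big)^{1/8}\Big\}+n^{4/5}.$$

(b) In Model I, for every $k_1\in[k_0,K]$,
$$E\|\hat N-N\|_1\le Cn\,e^{-c\sqrt{K/k_1}}+\#\{j:\ell_j>k_1\}+n^{4/5}.$$

(c) In Model I, there is a statistic $\hat e$ with $E\big|\hat e-\|\hat N-N\|_1\big|\le3n^{4/5}$.

Part (c) says that the realized error can itself be estimated from the data.

For the second lemma, fix a baseline level $a$. In Model I, a flicker has level $1-a$. In Model II, take $a=0$ for normal data and $a=v-\delta$ for Poisson data, and give each flicker the level $a\pm\delta$ with an independent fair sign. Let $f$ and $f'$ be the densities of an observation at the baseline and at a flicker. Put $J(p)=\int(f'-f)^2/\{(1-p)f+pf'\}$.

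With $a'$ a fixed flicker level, a *block* is a string
$$(a',a,y_1,a,y_2,\dots,a,y_k,a)$$
of length $2k+2$, in which each $y_t$ is either $a$ or a flicker. The block is *empty* if every $y_t$ equals $a$. It contains a segment of length $2k+1$ exactly when it is empty.

**Lemma 3.2.** There is an absolute constant $C_1$ with the following property. Suppose that $n\ge3$, $p_0\le1/2$, and
$$C_1\log n\le kp_0\le\log^2n,\qquad kp_0^2J(p_0)\le\tfrac12\log n.\tag{3.1}$$
Then there are distributions $\Pi_+,\Pi_-$ on blocks such that:

(a) the two laws of the observations in a block are within $n^{-2}$ in total variation;

(b) the expected number of flickers among $y_1,\dots,y_k$ is the same under both, and is at most 1;

(c) the probabilities $q_\pm$ of an empty block satisfy $q_+-q_-\ge\exp\{-C\log^2n/(kp_0)\}$.

The two bounds meet, whatever the noise laws are.

**Theorem 3.1.** In Model I, let $P_0,P_1$ depend on $n$ in any way, and let $2\log^2n\le L_n\le n^{1/6}$. Then $\mathcal E_n(L_n)\to0$ if and only if
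$$\frac{\log^3n}{L_n}\,I\Big(\frac{\log^2n}{L_n}\Big)\to\infty.\tag{3.2}$$
Under (3.2), the window estimator with $p=\log^2n/L_n$ is uniformly consistent.

**Corollary 3.1.** Let $P_0=N(0,1)$ and $P_1=N(\delta_n,1)$, and fix $\rho>0$.

(a) Let $L_n=(\log n)^\alpha$ with $\alpha>3$, and $\delta_n^2=\rho\log\log n$. Then $\mathcal E_n(L_n)\to0$ if $\rho>\rho^*(\alpha)$, and not if $\rho<\rho^*(\alpha)$, where
$$\rho^*(\alpha)=\begin{cases}\alpha-3,&3<\alpha\le5,\\2(\sqrt{\alpha-1}-1)^2,&\alpha\ge5.\end{cases}$$

(b) Let $\log L_n/\log\log n\to\infty$, $L_n\le n^{1/6}$, and $\delta_n^2=\rho\log L_n$. Then $\mathcal E_n(L_n)\to0$ if $\rho>2$, and not if $\rho<2$.

For comparison, locating flickers of frequency $1/L_n$ with $o(n/L_n)$ mistakes requires $\delta_n^2\ge\{2-o(1)\}\log L_n$ (Butucea et al. 2018). Since $\rho^*(\alpha)<2\alpha$, counting is strictly easier than locating in case (a). In case (b) the two thresholds agree.

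When the noise is fixed, we can determine the error itself.

**Theorem 3.2.** Consider Model I with fixed laws and $\chi<\infty$, or Model II with fixed $\delta,v$. For all sufficiently large $n$ and all $L\ge3$,
$$c\min\Big\{1,\frac L{\chi\log^3n}\Big\}\le\mathcal E_n(L)\le C\min\Big\{1,\frac L{\chi\log^3n}\Big\}.$$
The window estimator attains the upper bound without knowledge of $L$. In Model I, any fixed $p$ with $I(p)\ge\chi/2$ may be used.

Faster rates require long segments to be rare. Fix $\zeta>0$, $0<\beta\le1$ and $A\ge2$, and let $w(\ell)=\exp\{\zeta(\ell^\beta-1)\}$. Define
$$\mathcal E_n^w=\inf_{\hat N}\ \sup_{\theta:\ \sum_jw(\ell_j)\le An}\ n^{-1}E\|\hat N-N\|_1 .$$

**Theorem 3.3.** Consider Model I with fixed laws and $\chi<\infty$.

(a) Suppose that $\beta<1$, or that $\beta=1$ and $\zeta$ is below a positive constant depending on $P_0,P_1$. For all sufficiently large $n$,
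$$e^{-C\Gamma_n}\le\mathcal E_n^w\le e^{-c\Gamma_n},\qquad\Gamma_n=(\zeta\chi^\beta\log^{3\beta}n)^{1/(2\beta+1)}.$$
The estimator of Theorem 3.2 attains the upper bound without knowledge of $\zeta,\beta,A$.

(b) Let $\beta=1$, and suppose that both $\chi^2(P_1\|P_0)$ and $\chi^2(P_0\|P_1)$ are finite. For every $\zeta>0$ there are $0<\gamma_1\le\gamma_2<1/2$ such that $n^{-\gamma_2}\le\mathcal E_n^w\le n^{-\gamma_1}$ for all sufficiently large $n$.

Part (b) applies to any two distinct normal laws of equal variance and any two distinct Poisson laws with positive means, however well separated.

*Remark 1.* In the blocks of Lemma 3.2, flickers occur at a rate that is constant within a block and is redrawn for the next one. The hard signals are thus a form of dynamic disorder.

*Remark 2.* In Model I, the proof of Lemma 3.1 uses the noise only through the moment relations (6.2) below. Suppose we know only the two means $\mu_0\ne\mu_1$ and a bound $v$ on the variances. Those relations then hold with $\psi_a(x)=(x-\mu_a)/(\mu_{1-a}-\mu_a)$, $\kappa=(\mu_1-\mu_0)^2/v$ and $z_0=\kappa/(1+\kappa)$. The upper bound of order $L/\log^3n$ therefore also covers unequal variances and overdispersed counts of unknown law.

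## 4. THE ROLE OF THE PRIOR DISTRIBUTION

Du, Kao, and Kou (2016) observed that the prior on the levels controls how many short segments their estimator reports. One might hope that a well-chosen prior makes false and missed segments cancel in the histogram. This can fail even if the prior is chosen with knowledge of both the data and the truth.

For a proper prior $\pi$ on the level, let $\hat\tau$ maximize the product, over segments, of the marginal likelihoods $\int\prod_if(x_i|\theta)\,\pi(d\theta)$. We allow any nonnegative penalty per change-point and any upper bound on the number of segments. No minimum length is imposed.

**Proposition 4.1.** Let the data be normal with known variance or Poisson with positive means. Let the signal be $a,a,a',a',a,a,\dots$ for fixed $a\ne a'$. There is $\epsilon>0$ such that, with probability tending to one,
$$N_2(\hat\tau)\le N_2-\epsilon n$$
simultaneously for every prior that is not a point mass, every penalty and every upper bound. Here $N_2(\hat\tau)$ is the number of estimated segments of length two.

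On the same signal, the window estimator has $E\|\hat N-N\|_1=o(n)$ by Lemma 3.1.

## 5. CONCLUSION

The dwell-time distribution of a stepwise signal can be learned without a kinetic model, at noise levels where its change-points cannot be recovered. For two known noise laws and $2\log^2n\le L\le n^{1/6}$, condition (3.2) says exactly when. For fixed noise, the range of learnable mean dwell times grows like $\chi\log^3n$.

These results describe statistical limits. The constant $c_0$ allowed by our proofs is very small, and we make no claim about the window estimator at experimental sample sizes. We have not treated filtered or otherwise dependent noise. The exact exponent in Theorem 3.3(b), and the analog of (3.2) for unknown levels, remain open.

## 6. SUPPLEMENTARY MATERIALS: PROOFS

### 6.1 Two Auxiliary Lemmas

Assume $k_0\le K$ and $k\le K$. The definitions give $z_0\le1$, $k_0\ge1$ and $K/k_0=(Rz_0/6)^2$. Hence
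$$z_0\ge6/R,\qquad1\le s_k\le R,\qquad6Rh_k\le z_0,\qquad k(6Rh_k)^2\le36\kappa R.\tag{6.1}$$
Let $\|\cdot\|_*$ be the sum of the absolute coefficients of a polynomial. This norm is submultiplicative. Put $\epsilon_k=\exp(-s_k/e^2)$ in Model I and $\epsilon_k=1$ in Model II.

**Lemma 6.1.** We have $Q(1)=B_k(1)=1$, $\deg Q\le3R$, $\deg B_k\le6R$, and $\|Q\|_*,\|B_k\|_*\le e^{CR}$. For $u\ge0$,
$$0\le Q(e^{-u})\le\min\big[1,\,3\exp\{-\tfrac12(R^2u)^{1/4}\}\big].$$
For integers $\lambda\ge1$ in Model I, and for all real $\lambda\ge1$ in Model II,
$$0\le-B_k(e^{-h_k\lambda})\le C\epsilon_k\exp\{-\tfrac12(s_k\lambda)^{1/4}\}.$$

*Proof.* We have $g_M(t)=tU_{M-1}(\sqrt t)^2/M^2$, where $U_j$ is the Chebyshev polynomial of the second kind. The recursion $U_{j+1}=2xU_j-U_{j-1}$ gives $\|g_M\|_*\le9^M$. Also $g_M(1)=1$. Since $|\sin M\phi|\le\min(1,M|\sin\phi|)$,
$$0\le g_M(e^{-u})\le\min\{e^{-u},1/(M^2u)\}.$$

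Write $s=s_k$ and $h=h_k$. As $D\le s\le R$, the degree bounds follow. As $Dh\le1$, the linear factors of $B_k$ have total norm at most
$$(4/h)^D/D!\le(4e)^D(R/D)^{2D}\le e^{CR}.$$
This proves the norm bounds.

Put $y=(R^2u/e)^{1/4}$. Each factor of $Q(e^{-u})$ with $r\le y$ is at most $r^4/(R^2u)\le1/e$. If $y\le R$, this gives $Q(e^{-u})\le e^{1-y}$. If $y>R$, then $Q(e^{-u})\le e^{-Ru}\le e^{-y}$. The bound on $Q$ follows.

Finally, $B_k(e^{-h\lambda})$ vanishes at $\lambda=1,\dots,D$. For $\lambda\ge D$, the $r$th linear factor is nonpositive, with absolute value
$$\frac{1-e^{-h(\lambda-r)}}{e^{rh}-1}\le\frac\lambda r .$$
Since $D$ is odd,
$$0\le-B_k(e^{-h\lambda})\le Q(e^{-h\lambda})\Big(\frac{D^2}{s\lambda}\Big)^D\frac{\lambda^D}{D!}\le Q(e^{-h\lambda})\Big(\frac{eD}s\Big)^D .$$
When $D=1$, the last factor is at most $e$. This settles Model II, and Model I with $s<e^2$. In Model I with $s\ge e^2$, the factor is at most $e^{-D}\le e^2\epsilon_k$. ∎

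**Lemma 6.2.** For $0\le z\le6Rh_k$, we have $ET_{ik}(z)=W_{ik}e^{-z\lambda_{ik}}$ and $\|T_{ik}(z)\|_2\le e^{CR}$.

*Proof for Model I.* Write $E_a$ for expectation under $P_a$. Direct integration gives $E_a\psi_a=0$, $E_{1-a}\psi_a=1$, and
$$(1-p)E_a\psi_a^2+pE_{1-a}\psi_a^2=p^2+1/I_a(p).$$
Using $E_{1-a}\psi_a^2\ge1$, $I_a(p)\ge\kappa$ and $pI_a(p)\le2$, we obtain
$$E_a\psi_a=0,\quad E_{1-a}\psi_a=1,\quad E_a\psi_a^2\le\min(2/\kappa,1/z_0),\quad E_{1-a}\psi_a^2\le1/z_0.\tag{6.2}$$
Unbiasedness follows from independence.

Let $y=1-e^{-z}\le z\le z_0$. An interior factor $1-y\psi_a$ has second moment at most $1+2z^2/\kappa$ under $P_a$. Under $P_{1-a}$, its second moment is at most $1-2y+y^2/z_0\le1$. Each of the at most four other factors has $L_2$ norm at most $2z_0^{-1/2}$. By (6.1),
$$\|T_{ik}(z)\|_2\le32z_0^{-2}e^{kz^2/\kappa}\le R^2e^{36R}.$$

*Proof for Model II.* The coefficients in the expansion have absolute sum at most $(1+\|Q\|_*)^2\le e^{CR}$. By (6.1), every term has $0\le z_t\le z_0$ and $\sum_tz_t^2\le C\kappa R$. It suffices to treat one term.

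Let $e_t$ be the coordinate vectors. Then $\Sigma=2\delta^{-2}\sum_tz_t(e_{t+1}-e_t)(e_{t+1}-e_t)^\top$, so
$$v\|\Sigma\|\le8vz_0/\delta^2=\tfrac12,\qquad v^2\operatorname{tr}\Sigma^2\le24\kappa^{-1}\sum_tz_t^2\le CR.$$
Let $V$ be the diagonal matrix of the variances of the $x_t$, all of which are at most $v$. Put $\Phi(\xi)=\prod_t\varphi(x_t,\xi_t)$. The normal and Poisson generating functions both give
$$E_x\Phi(\xi)=e^{\mathrm i\xi^\top\theta},\qquad E_x\Phi(\xi)\Phi(\xi')=\exp\{\mathrm i(\xi+\xi')^\top\theta-\xi^\top V\xi'\}.$$
Taking $\xi'=-\xi$ shows that $\|\Phi(\xi)\|_2=e^{\xi^\top V\xi/2}$. This is integrable under $N(0,\Sigma)$, so Fubini's theorem applies.

Thus $G_\Sigma$, which is real by symmetry, has mean $\exp(-\theta^\top\Sigma\theta/2)$. Put $S=\Sigma^{1/2}V\Sigma^{1/2}$, so that $0\preceq S\preceq v\Sigma$. For independent $\xi,\xi'\sim N(0,\Sigma)$,
$$EG_\Sigma^2\le Ee^{-\xi^\top V\xi'}=\det(\mathrm{Id}-S^2)^{-1/2}\le e^{\operatorname{tr}S^2}\le e^{CR}.\qquad∎$$

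### 6.2 Proof of Lemma 3.1

Put $\bar N_k=E\tilde N_k$. For $k\le K$, the term of $\tilde N_k$ with index $i$ has $L_2$ norm at most $e^{CR}$. It depends only on $x_i,\dots,x_{i+k+1}$. Hence $\operatorname{var}\tilde N_k\le n(2k+3)e^{CR}$. If $c_0$ is small and $n$ is large,
$$E\|\tilde N-\bar N\|_1\le CK^{3/2}n^{1/2}e^{CR}\le n^{4/5}.\tag{6.3}$$

For $k\le K$, we have $\bar N_k=\sum_iW_{ik}B_k(e^{-h_k\lambda_{ik}})$. The weight $W_{ik}$ lies in $[0,1]$, and it vanishes unless both $i$ and $i+k$ are change-points. A window that is a segment contributes $W_{ik}$. A window of positive weight with $j\ge1$ interior change-points has $\lambda_{ik}\ge1\vee(j/2)$, and its contribution is nonpositive. Therefore $\bar N_k\le N_k$ for all $k$, and
$$|\hat N_k-N_k|\le|\tilde N_k-\bar N_k|+\min(N_k,N_k-\bar N_k).\tag{6.4}$$

(a) For a segment of length $\ell$, put $y=K/(\ell\vee k_0)$. We divide $\sum_k(N_k-\bar N_k)$ among the segments, so that each receives at most $C\exp(-cy^{1/8})$.

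A segment with $\ell>K$ contributes 1, which is within this bound because $y<1$. A segment with $\ell\le K$ contributes $1-W_{ik}$. This is zero in Model I and at most $6\exp\{-\frac12(K/k_0)^{1/8}\}$ in Model II.

Now take a window of positive weight, of length $k\le K$, with $j\ge1$ interior change-points. Charge it to a longest one of its $j+1$ segments, say of length $\ell$. Then $y\ge1$ and $k\vee k_0\le2j(\ell\vee k_0)$, so $s_k\lambda_{ik}\ge(jy/8)^{1/2}$. By Lemma 6.1, the charge is at most
$$C\exp\{-c(jy)^{1/8}\}\le C\exp\{-\tfrac c2(j^{1/8}+y^{1/8})\}.$$
For each $j$, a segment lies in at most $j+1$ such windows. Summing over $j$ and using (6.3) and (6.4) proves (a).

(b) For $k\le k_1$, we have $s_k\ge\sqrt{K/k_1}\ge1$. The windows with a given left endpoint and $k\le k_1$ therefore contribute at most
$$Ce^{-c\sqrt{K/k_1}}\sum_{j\ge1}\exp\{-\tfrac12(j/2)^{1/4}\}$$
to $\sum_k(N_k-\bar N_k)$. For $k>k_1$, bound the minimum in (6.4) by $N_k$.

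(c) Since $\bar N_k\le N_k$,
$$0\le\|\hat N-N\|_1-(m-\|\hat N\|_1)=2\sum_k(\hat N_k-N_k)^+\le2\|\tilde N-\bar N\|_1 .$$
Let $\hat m=\sum_{t<n}\{\psi_0(x_t)\psi_1(x_{t+1})+\psi_1(x_t)\psi_0(x_{t+1})\}$. Its mean is the number of change-points, which is within 1 of $m$. Its standard deviation is at most $2\sqrt{3n}/z_0\le R\sqrt n$. Take $\hat e=\hat m-\|\hat N\|_1$ and apply (6.3). ∎

### 6.3 Proof of Lemma 3.2

Let $d=\lceil4\log n\rceil\le5\log n$. The Fejér–Korovkin kernel
$$H(\phi)=\frac2d\Big|\sum_{j=1}^{d-1}\sin(\pi j/d)e^{\mathrm ij\phi}\Big|^2$$
is a probability density with respect to the uniform distribution on the circle. Its Fourier coefficients $H_r=H_{-r}$ are nonnegative and vanish for $|r|\ge d-1$. Moreover, $H_1=\cos(\pi/d)$. Since $1-\cos r\phi\le r^2(1-\cos\phi)$, we have $H_r\ge1/2$ for $|r|\le d/4$.

Under $\Pi_\pm$, draw $\phi$ with density $\{1\pm\cos(2d\phi)\}H(\phi)$. Given $\phi$, let the $y_t$ be flickers independently with probability $p=p_0\sin^2(\phi/2)$. The function $\cos(2d\phi)H(\phi)$ is orthogonal to all trigonometric polynomials of degree at most $d$. Both densities therefore integrate to one, and the first $d$ moments of $p$ agree.

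(b) The expected number of flickers is $kp_0\{1-\cos(\pi/d)\}/2\le\pi^2/64<1$.

(a) Only the observations at $y_1,\dots,y_k$ matter. Let $\bar f=(1-p_0)f+p_0f'$ and $\eta=(f'-f)/\bar f$. Under $\bar f$, the function $\eta$ has mean zero and variance $J(p_0)$. Given $p$, the density of the $k$ observations relative to $\bar f^{\otimes k}$ is
$$\prod_{t=1}^k\{1+(p-p_0)\eta(x_t)\}=\sum_{S\subseteq\{1,\dots,k\}}(p-p_0)^{|S|}\prod_{t\in S}\eta(x_t).$$
The products on the right are orthogonal, and $(p-p_0)^r$ ranges over an interval of length $p_0^r$. Also $kp_0^2J(p_0)\le d/e^2$. The squared $L_2$ distance between the two mixed densities is therefore at most
$$\sum_{r>d}\frac{\{kp_0^2J(p_0)\}^r}{r!}\le\sum_{r>d}e^{-r}\le n^{-4}.$$
The Cauchy–Schwarz inequality gives (a).

(c) The function $1-p=1-p_0/2+(p_0/2)\cos\phi$ is the characteristic function of a step that equals $\pm1$ with probability $p_0/4$ each, and zero otherwise. Let $X$ be the sum of $k$ independent steps. Then $(1-p)^k=Ee^{\mathrm iX\phi}$, and hence
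$$q_+-q_-=E(H_{X+2d}+H_{X-2d})=2EH_{X-2d}\ge P(|X-2d|\le d/4).$$

The variance $\sigma^2=kp_0/2$ of $X$ satisfies $C_1d/10\le\sigma^2\le d^2$. Put $g=\lceil d^2/\sigma^2\rceil\le2d^2/\sigma^2$. If $C_1$ is large, then $g\le k$. Divide the steps into $g$ groups with sizes between $k/(2g)$ and $2k/g$. The standard deviation $\sigma'$ of any group sum satisfies
$$\tfrac12\le d/(g\sigma')\le\sqrt2,\qquad\sigma'\ge\sigma^2/(2d)\ge C_1/20 .$$
The Berry–Esseen error for a group is at most $C/\sigma'$. For $C_1$ large, each group sum thus lies in $[7d/(4g),9d/(4g)]$ with probability at least an absolute constant $c$. Hence $q_+-q_-\ge c^g$. Since $g\le100\log^2n/(kp_0)$, this proves (c). ∎

### 6.4 Proofs of Theorems 3.1 and 3.2

*Upper bounds.* We have $\|\hat F-F\|_1\le2\|\hat N-N\|_1/m$, $\sum_j\ell_j\le n$, and $\exp(-cy^{1/8})\le C/y$. Under its hypotheses, Lemma 3.1(a) therefore gives, for $m\ge n/L$,
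$$E\|\hat F-F\|_1\le C\big[L/K+\exp\{-c(Rz_0)^{1/4}\}+Ln^{-1/5}\big].\tag{6.5}$$

For Theorem 3.1, take $p=\log^2n/L_n$. The left side of (3.2) is $\omega_n=pI(p)\log n$. We have $Rz_0\ge c_0\omega_n/2$ and $K/L_n\ge c_0^3\omega_n$. Also $K\le2R^3/p\le L_n\log n$ for large $n$. If $\omega_n\to\infty$, the lemma eventually applies, and (6.5) tends to zero.

For Theorem 3.2, $\kappa\ge\chi/2$ and $z_0>0$ are fixed. The first term in (6.5) is at most $CL/(\chi\log^3n)$. The other two are $o(L/\log^3n)$, uniformly in $L\ge3$. Finally, the loss never exceeds 2.

*A testing inequality.* We use the method of two fuzzy hypotheses (Tsybakov 2009, Sec. 2.7.4). Suppose that two priors on $\theta$ induce laws of the data within $1/4$ in total variation. Suppose that, with probability at least $7/8$, the signal lies in a given class and a functional $T$ satisfies $T\ge t+\Delta$ under the first prior. Suppose the same under the second prior with $T\le t-\Delta$. Then, for every estimator,
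$$\sup_{\text{class}}E|\hat T-T|\ge\Delta/4.\tag{6.6}$$
Indeed, under one of the priors $\hat T$ falls on the wrong side of $t$ with probability at least $3/8$.

*A general lower bound.* Fix $\gamma>0$. We claim that if $k\le n^{1/6}$, (3.1) holds and $kp_0\ge\gamma\log^2n$, then for all large $n$,
$$\mathcal E_n(L)\ge c\,e^{-C/\gamma}\min(1,L/k)\quad\text{for every }L\ge3.\tag{6.7}$$

Concatenate $b=\lfloor n/(4k+4)\rfloor$ independent blocks, all from $\Pi_+$ or all from $\Pi_-$. Append $\lceil n/L\rceil+1$ alternating values $a',a,a',\dots$, and repeat the last value up to position $n$. The two laws of the data are within $1/n$ in total variation.

If $Z$ is the total number of flickers among the $y_t$, then
$$m=2b+2Z+\lceil n/L\rceil-1\ge n/L .$$
By Lemma 3.2(b), $\bar m=Em$ is the same under both priors, and $2b\le\bar m\le4b+n/L$. The standard deviation of $m$ is at most $2k\sqrt b=o(b)$. Also $N_{2k+1}\sim\mathrm{Binomial}(b,q_\pm)$. Consequently,
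$$(\bar m/b)F_{2k+1}-q_\pm\to0$$
in probability under the respective priors, uniformly in $L$. We have $q_+-q_-\ge e^{-C/\gamma}$ and $b/\bar m\ge c\min(1,L/k)$. Applying (6.6) to $F_{2k+1}$ proves (6.7).

*Necessity in Theorem 3.1.* Suppose that $\omega_n\le M$ along a subsequence, where $M\ge1$. Choose the baseline $a$ that attains the minimum in (2.2) at $p=\log^2n/L_n$. Put $k=\lfloor L_n\rfloor$ and $p_0=p/(2M)$. Then
$$\frac{\log^2n}{4M}\le kp_0\le\frac{\log^2n}{2M},\qquad p_0J(p_0)\le pI(p)\le\frac M{\log n}.$$
Thus (3.1) eventually holds, and (6.7) keeps $\mathcal E_n(L_n)$ away from zero along the subsequence.

*Lower bound in Theorem 3.2.* Let $\chi'=\int(f'-f)^2/f$. In Model I, choose $a$ so that $\chi'=\chi$. In Model II, $\chi'=\cosh(\delta^2/v)-1$ for normal data, and $\chi'=\cosh\{\delta^2/(v-\delta)\}-1$ for Poisson data. In all cases $\chi'\le2\chi$, so $J(p_0)\le2\chi'\le4\chi$.

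Take $k=\lceil8\chi\log^3n\rceil$ and $p_0=\log^2n/k$. For large $n$, (3.1) holds, and (6.7) applies with $\gamma=1$. ∎

### 6.5 Proof of Corollary 3.1

Let $\Lambda=f_1/f_0$, $p=\log^2n/L_n$ and $V=E_1\min(\Lambda,1/p)$. By symmetry,
$$I(p)=E_0\frac{(\Lambda-1)^2}{1-p+p\Lambda}.$$
The denominator is within a factor 2 of $\max(1,p\Lambda)$. The numerator is at most $\Lambda^2+1$, and is at least $\Lambda^2/4$ when $\Lambda\ge2$. Hence $(V-2)/8\le I(p)\le2V+2$. In both parts $L_n/\log^3n\to\infty$, so (3.2) is equivalent to
$$\log n\cdot E_1\min(p\Lambda,1)\to\infty.\tag{6.8}$$
Under $P_1$, we have $\log\Lambda\sim N(\delta_n^2/2,\delta_n^2)$.

(a) Laplace's method gives $E_1\min(p\Lambda,1)=(\log n)^{-\gamma+o(1)}$, where
$$\gamma=\min_{y\ge0}\big\{y^2/2+(\alpha-2-\rho/2-\sqrt\rho\,y)^+\big\}.$$
So (6.8) holds if $\gamma<1$ and fails if $\gamma>1$. Now $\gamma<1$ exactly when some $y\ge0$ satisfies
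$$y<\sqrt2\quad\text{and}\quad\sqrt\rho>\sqrt{2(\alpha-3+y^2)}-y .$$
Likewise, $\gamma\le1$ corresponds to the weak inequalities. On $[0,\sqrt2]$, the last expression is smallest at $y=\min(\sqrt{\alpha-3},\sqrt2)$, where it equals $\sqrt{\rho^*(\alpha)}$.

(b) Here $\log(1/p)\sim\log L_n$. If $\rho>2$, then $p\Lambda\to\infty$ in $P_1$-probability, and (6.8) holds. If $\rho<2$, choose $t\in(0,1)$ with $(1+t)\rho<2$. Then
$$E_1\min(p\Lambda,1)\le E_1(p\Lambda)^t=p^te^{t(1+t)\delta_n^2/2}.$$
This is eventually below a fixed negative power of $L_n$, so (6.8) fails. ∎

### 6.6 Proof of Theorem 3.3

(a) Put $k_1=(\chi\log^3n/\zeta^2)^{1/(2\beta+1)}$, so that
$$\zeta k_1^\beta=(\chi\log^3n/k_1)^{1/2}=\Gamma_n .$$
We have $k_1=o(\log^3n)$ and $\Gamma_n/\log\log n\to\infty$. We may also assume that $k_1/\log n$ exceeds, and $\Gamma_n/\log n$ falls below, any prescribed positive constants. For $\beta<1$ this holds when $n$ is large, and for $\beta=1$ it holds when $\zeta$ is small.

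In particular, $k_0\le k_1\le K$. The tail condition gives $\#\{j:\ell_j>k_1\}\le Ane^{\zeta-\Gamma_n}$. Lemma 3.1(b) now yields the upper bound.

For the lower bound, choose the baseline that attains $\chi$. Put $k=\lceil k_1\rceil$ and $p_0=\{\log n/(4\chi k)\}^{1/2}$. Then $p_0\le1/2$, (3.1) holds, and $kp_0\ge\log^2n/(2\Gamma_n)$. Hence $q_+-q_-\ge e^{-C\Gamma_n}$.

Use $b=\lfloor n/\{(4k+4)w(2k+1)\}\rfloor\ge ne^{-4\Gamma_n}$ independent blocks, and fill all remaining positions with $a',a,a',\dots$. Every resulting signal has $\sum_jw(\ell_j)\le3n/2$. Since $b(q_+-q_-)^2\to\infty$, we can apply (6.6) to $N_{2k+1}$ with $\Delta=b(q_+-q_-)/4$. This proves the lower bound.

(b) The class shrinks as $\zeta$ grows, so the upper bound follows from (a).

For the lower bound, take baseline $0$. Put $\Lambda=f_1/f_0$ and $t=1/E_0\Lambda^2\in(0,1)$. Then
$$E_0(1-t\Lambda)^2=1-t,\qquad E_0\{(1-t\Lambda)^2/\Lambda\}\le E_0\Lambda^{-1}<\infty .$$
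Fix an integer $r$ with $(1-t)^{r-1}E_0\Lambda^{-1}\le1/4$. Let
$$g=\lfloor\eta\log n\rfloor,\qquad k=gr,\qquad\epsilon=2^g/(8\sqrt n),$$
where the constant $\eta>0$ is so small that $\epsilon2^kw(2k+1)\to0$.

Divide $y_1,\dots,y_k$ into $g$ consecutive groups of size $r$. Let $\Pi_0$ place one flicker uniformly in each group, independently. Let $\nu=\nu^+-\nu^-$ be the signed product measure on $\{0,1\}^k$ whose factors give mass $1$ to $0$ and mass $-t$ to $1$. The total masses $|\nu^\pm|$ of its positive and negative parts are at most $2^k$. For large $n$, define the probability distributions
$$\Pi_\pm=(1-2\epsilon|\nu^\pm|)\Pi_0+2\epsilon\nu^\pm .$$

Write a bar for the induced density of the $k$ observations relative to $P_0^{\otimes k}$. Then $\bar\nu=\prod_s\{1-t\Lambda(x_s)\}$, and $\bar\Pi_0$ is the product of the group averages of $\Lambda$. The reciprocal of an average is at most the average of the reciprocals. Our choice of $r$ therefore gives
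$$E_0(\bar\nu^2/\bar\Pi_0)\le4^{-g}.$$
Moreover, $\bar\Pi_+-\bar\Pi_-=2\epsilon\{\bar\nu-(E_0\bar\nu)\bar\Pi_0\}$ and $\bar\Pi_-\ge\bar\Pi_0/2$. The chi-square divergence for one block is thus at most $8\epsilon^24^{-g}=1/(8n)$.

Use $b=\lfloor n/\log^2n\rfloor$ independent blocks, followed by alternation. By Pinsker's inequality, the two laws of the data are within $1/4$ in total variation.

A block from $\Pi_0$ has no segment longer than $4r$. Under either prior, the expected contribution of a block to $\sum_jw(\ell_j)$ is therefore at most $(2k+2)\{w(4r)+o(1)\}$. All the blocks together contribute $o(n)$ in expectation. The signal thus lies in the class with probability tending to one.

A block is empty with probability $2\epsilon$ under $\Pi_+$ and with probability zero under $\Pi_-$. Since $b\epsilon\to\infty$, (6.6) applies to $N_{2k+1}$ with $\Delta=b\epsilon/2$. It gives
$$\mathcal E_n^w\ge c\,n^{-1/2+\eta\log2}/\log^2n.\qquad∎$$

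### 6.7 Proof of Proposition 4.1

Write the density as $h(x)e^{\eta x-\Omega(\eta)}$, and regard $\pi$ as a prior on the natural parameter $\eta$. Put
$$\Psi(t,S)=\log\int e^{\eta S-t\Omega(\eta)}\pi(d\eta).$$
This function is jointly convex, and $\Psi(0,0)=0$. Because $\pi$ is not a point mass, $\Psi$ is strictly convex in $S$ wherever it is finite.

Take four consecutive observations $x_1,\dots,x_4$, with partial sums $S_0=0,S_1,\dots,S_4$. Let $\Xi(t,S)=\Psi(t,S)+\Psi(4-t,S_4-S)$. Up to a common constant, $\Xi(t,S_t)$ is their log marginal likelihood with a cut after position $t$, where $t=0$ or $4$ means no cut. These five values are finite, because the likelihoods are bounded in $\eta$. Suppose that
$$(x_1+x_2-x_3-x_4)(x_3-x_2)>0.\tag{6.9}$$
Then $S_2$ lies strictly between $S_4/2$ and $(S_1+S_3)/2$. Convexity gives
$$\Xi(2,S_2)<\max\Big\{\Xi\Big(2,\frac{S_4}2\Big),\ \Xi\Big(2,\frac{S_1+S_3}2\Big)\Big\}\le\max_{t\ne2}\Xi(t,S_t).$$
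Moving or deleting the middle cut thus strictly increases the marginal likelihood and adds no segment. So no maximizer has these four observations as two segments of length two.

Call five consecutive observations *bad* if both the first four and the last four satisfy (6.9). The vector $(2,0,1,0,2)$ is bad, and so is a neighborhood of it. Each of $\lfloor n/5\rfloor$ disjoint windows is therefore bad, independently, with probability bounded away from zero. For some $\epsilon>0$, at least $3\epsilon n$ of them are bad with probability tending to one. This event does not involve the prior.

If every estimated segment meeting a window had length two, its first four or its last four observations would form two such segments. Each bad window therefore contains a position outside all estimated segments of length two. Hence $N_2(\hat\tau)\le(n-3\epsilon n)/2$, whereas $N_2\ge n/2-2$. ∎
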